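\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Lip}[1]{\|#1\|_{\rm Lip}}

\begin{document}

\title{Concentration of quadratic wave observables from a volume-preserving squeeze}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fang, Zhao and Tian considered a fixed disordered medium with $N$ channels, excited by a wave drawn uniformly from the unit sphere. They showed that a hermitian observable quadratic in the field has sub-Gaussian fluctuations around its eigenchannel average. Their proof rests on L\'evy's lemma. We give a proof of a few lines that uses no concentration theorem, no Gaussian variables and no independence. A linear map of determinant one squeezes the waves for which the observable is too large into a ball of radius $r<1$, so these waves have probability at most $r^{2N}$. The argument covers every $N$ and every disorder realization. A variant of similar length gives the best absolute constant in the exponent.
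\end{abstract}

\maketitle

A single pure state of a large system can reproduce the predictions of a statistical ensemble. This phenomenon, known as typicality, has been studied extensively in closed quantum systems \cite{GLTZ,PSW}, and it occurs in scattering as well \cite{FZT,AS}. Fang, Zhao and Tian \cite{FZT} fixed one open disordered sample and let the incoming wave vary. Their main theorem is a sub-Gaussian bound on the resulting ``wave-to-wave'' fluctuations of the energy density and of other quadratic observables. It holds for diffusive and localized waves alike, and it tells when most incoming waves build up nearly the same spatial profile.

Their proof invokes the concentration of measure in the form of L\'evy's lemma. That lemma treats all Lipschitz functions on the sphere, and is itself derived from isoperimetry or from Gaussian concentration \cite{MS,Ledoux}. For quadratic functions other tools are available. The exact distribution is known \cite{CZ}, as are large-deviation exponents \cite{Wakakuwa} and, for projectors, optimal sub-Gaussian constants \cite{MA}. The shortest earlier route known to us represents the random unit vector by independent Gaussian variables, applies a Chernoff bound, and estimates the resulting product of $N$ generating functions \cite{DG,Perrault}. It is recalled in section S0 of the supplemental materials (SM).

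For {\it linear} functions there is a more elementary argument, presented by Ball \cite{Ball} (see also Tkocz \cite{Tkocz}). The cone over a spherical cap fits into a shifted ball of radius less than one, and such a ball has exponentially small volume. A shift cannot work for a quadratic function, because its level sets contain $-c$ whenever they contain $c$.

In this work we replace the shift by a {\it squeeze}, that is, a linear map which preserves volume. For a fixed medium and a uniformly distributed incoming wave we obtain the following:
\begin{itemize}
\item We prove the concentration inequality of Ref.~\cite{FZT} for every hermitian quadratic observable and every $N$ [Eq.~(\ref{main})]. The tail estimate consists of one volume comparison and the inequality $e^{-u}\le 1-u+u^2$ for $|u|\le1$.
\item We show that the same squeeze gives the value $2$ for the absolute constant left unspecified there, and that no larger absolute constant is possible.
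\item We recover the criteria of Ref.~\cite{FZT} under which the energy density and other observables are close to their eigenchannel averages [Eq.~(\ref{typ})].
\end{itemize}
Our contribution is the proof; the value $2$ can also be extracted from known bounds [SM (S0)]. Reference \cite{FZT} further discusses sample-to-sample fluctuations and large-$N$ universality in the diffusive regime [its Eqs.~(9)--(14)]. Those separate statements rest in part on simulations, and we neither use nor prove them.

{\it Construction of the proof.} Steps 1--3 give the complete proof of the theorem in the form stated in Ref.~\cite{FZT}. Step 4 is an optional sharpening, and Step 5 returns to waves. None of these steps relies on SM.

{\it Step 1 -- the setting and the theorem.} Fix the disorder realization $\omega$. Let $v_1,\dots,v_N$ be the orthonormal incoming waves of the transmission eigenchannels. An incoming wave of unit flux is $\sum_nc_nv_n$, where $c=(c_1,\dots,c_N)$ lies on the unit sphere $S^{2N-1}\subset\mathbb{C}^N$. We write $\mu$, or Pr, for the uniform probability measure on this sphere.

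Let the vector $E_n(x)$ be the field excited by $v_n$ at depth $x$, expanded in waveguide modes and normalized as in Ref.~\cite{FZT}. By superposition, the energy density integrated over the cross section is
\begin{equation}\label{I}
I_x(c)=\sum_{n,n'}c_n^*c_{n'}\,E_n^\dagger(x)\cdot E_{n'}(x).
\end{equation}
Likewise, a hermitian operator $\hat O$ with finite matrix elements between the eigenchannel fields has the expectation
\begin{equation}\label{O}
O(c)=\sum_{n,n'}c_n^*c_{n'}\langle E_n|\hat O|E_{n'}\rangle .
\end{equation}
Both have the form $f(c)=c^\dagger Ac$ with $A$ hermitian, and we need nothing else about the medium. The Lipschitz constant $\Lip{f}$ is the supremum of $|f(c)-f(c')|/\|c-c'\|$ over distinct unit vectors, with $\|\cdot\|$ the Euclidean norm. A constant $f$ does not fluctuate, so we set this case aside.

\medskip
\noindent Theorem \cite{FZT}. {\it There is an absolute constant $\delta>0$ with the following property. Let $A$ be a hermitian $N\times N$ matrix such that $f(c)=c^\dagger Ac$ is not constant on $S^{2N-1}$. Then the mean of $f$ is $\bar f={\rm Tr}A/N$, and for every $\varepsilon>0$,}
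\begin{equation}\label{main}
{\rm Pr}\left(|f(c)-\bar f|>\varepsilon\right)\le
2\exp\left(-\frac{\delta\varepsilon^2N}{\Lip{f}^2}\right).
\end{equation}

The mean follows from symmetry. The measure $\mu$ is unchanged when coordinates are permuted or one of them changes sign. Hence $\int c_n^*c_{n'}d\mu$ equals $1/N$ for $n=n'$ and vanishes otherwise.

For the tail, introduce the {\it traceless} matrix $H=A-\bar f\,{\bf 1}$ and the set of waves for which $f$ is too large,
\begin{equation}\label{U}
U=\{c\in S^{2N-1}:\ c^\dagger Hc>\varepsilon\}.
\end{equation}
It suffices to bound $\mu(U)$. Replacing $A$ by $-A$ then bounds the other tail, which accounts for the prefactor $2$.

{\it Step 2 -- comparing volumes.} The dimension enters the tail estimate only through the following observation.

\medskip
\noindent Squeezing lemma. {\it Let $U\subset S^{2N-1}$ be measurable, let $r>0$, and let $T$ be a complex $N\times N$ matrix with $\det T=1$. If $\|Tc\|\le r$ for all $c\in U$, then $\mu(U)\le r^{2N}$.}

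\medskip
{\it Proof.} The cone $\{\rho c:\,0\le\rho\le1,\ c\in U\}$ fills the fraction $\mu(U)$ of the unit ball of $\mathbb{C}^N=\mathbb{R}^{2N}$. The map $T$ has real determinant $|\det T|^2=1$, so it preserves volume. It sends the cone into the ball of radius $r$, whose volume is $r^{2N}$ times that of the unit ball. $\Box$

{\it Step 3 -- the squeeze and the concentration inequality.} Take $T=e^{-sH}$ with $s>0$. Then
\[
\det T=e^{-s\,{\rm Tr}H}=1 .
\]
Let $h>0$ be the largest modulus of an eigenvalue of $H$. We may assume $\varepsilon<h$, since otherwise the set (\ref{U}) is empty. Choose $s=\varepsilon/(4h^2)$, so that $2sh<1$. For $|u|\le1$ the power series gives $e^{-u}\le1-u+u^2$. Applying this to the eigenvalues of $2sH$, we find for every $c\in U$
\begin{align}
\|Tc\|^2=c^\dagger e^{-2sH}c&\le1-2s\varepsilon+4s^2h^2\nonumber\\
&=1-\frac{\varepsilon^2}{4h^2}.\label{short}
\end{align}
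By the lemma,
\begin{equation}\label{tail}
\mu(U)\le\Big(1-\frac{\varepsilon^2}{4h^2}\Big)^N\le e^{-N\varepsilon^2/(4h^2)}.
\end{equation}
Finally, the largest and smallest eigenvalues of the traceless matrix $H$ have opposite signs, so they differ by at least $h$. They are the values of $f-\bar f$ at two orthogonal unit vectors, a distance $\sqrt2$ apart. Hence $h\le\sqrt2\,\Lip{f}$, and (\ref{tail}) gives (\ref{main}) with $\delta=1/8$. This proves the theorem. $\Box$

{\it Step 4 -- the best constant.} We can do better by following a wave continuously as the squeeze is turned on.

\medskip
\noindent Proposition. {\it The theorem holds with $\delta=2$.}

\medskip
{\it Proof.} Put $\Lambda=\Lip{f}$. For any unit vector $c$ write $e^{-sH}c=r(s)w(s)$, with $r>0$ and $\|w\|=1$, and let $g=w^\dagger Hw=f(w)-\bar f$. Differentiating first $r^2=c^\dagger e^{-2sH}c$ and then $rw$ with respect to $s$ gives
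\[
\dot r=-gr,\qquad \dot w=-(H-g)w .
\]
Since $\dot w^\dagger w=0$,
\begin{equation}\label{gdot}
\dot g=2\,{\rm Re}\,\dot w^\dagger(H-g)w=-2\|\dot w\|^2 .
\end{equation}
By the definition of the Lipschitz constant, $|\dot g|\le\Lambda\|\dot w\|$. Comparing with (\ref{gdot}) we obtain
\begin{equation}\label{speed}
\|\dot w\|\le\Lambda/2,\qquad \dot g\ge-\Lambda^2/2 .
\end{equation}
If $c\in U$, then $g(0)>\varepsilon$, and so for $s\ge0$
\[
\ln r(s)=-\int_0^sg(s')\,ds'\le-\varepsilon s+\frac{\Lambda^2s^2}{4}.
\]
At $s=2\varepsilon/\Lambda^2$ the right-hand side equals $-\varepsilon^2/\Lambda^2$. The lemma gives $\mu(U)\le e^{-2N\varepsilon^2/\Lambda^2}$. $\Box$

This calculation is the usual proof of Hoeffding's lemma \cite{Hoeffding,BLM}, read as the imaginary-time evolution of one vector. In SM (S2) we show that $\delta=2$ cannot be increased.

{\it Step 5 -- results for general waves.} For the observables (\ref{I}) and (\ref{O}), the mean ${\rm Tr}A/N$ is the eigenchannel average:
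\begin{align}
W(x;\omega)&=\frac1N\sum_nE_n^\dagger(x)\cdot E_n(x),\nonumber\\
\bar O&=\frac1N\sum_n\langle E_n|\hat O|E_n\rangle .\label{means}
\end{align}
Thus the theorem with $f=I_x$ is Eqs.~(6) and (7) of Ref.~\cite{FZT}, for arbitrary $N$, $x$ and $\omega$. With $f=O$ it is the inequality of Sec.~S6 there. By Step 4, for $0<p<1$, all incoming waves except a fraction at most $p$ satisfy
\begin{equation}\label{typ}
|O(c)-\bar O|\le\Lip{O}\sqrt{\frac{\ln(2/p)}{2N}} .
\end{equation}
The same holds with $I_x$ and $W$ in place of $O$ and $\bar O$. At fixed $p$ the relative deviation is therefore small when $W(x;\omega)\gg\Lip{I_x}/\sqrt N$, or when $|\bar O|\gg\Lip{O}/\sqrt N$, respectively. These are the criterion (8) and the conclusion (15) of Ref.~\cite{FZT}. The expression for $\Lip{I_x}$ in terms of eigenchannel overlaps is recovered in SM (S1).

The proof also gives the eigenchannel average a geometric meaning. It is the only real number $a$ for which the evolution $e^{-s(A-a)}$ preserves volume in the space of incoming waves. This evolution, run for a suitable time, shortens all waves whose expectation exceeds $a+\varepsilon$, and in high dimension there is little room for them. The argument uses the quadratic form of the observable, and does not prove L\'evy's lemma for general Lipschitz functions.

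\clearpage
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
{\bf Supplemental Materials}
\end{center}

The three sections below complement the proof.
\begin{itemize}
\item Sec.~S0: We compare it with earlier arguments.
\item Sec.~S1: We determine the Lipschitz constant exactly.
\item Sec.~S2: We prove that $\delta=2$ is optimal.
\end{itemize}

\noindent{\bf S0 Earlier proofs}

\medskip
Reference \cite{FZT} checks that $I_x$ is Lipschitz and then quotes L\'evy's lemma, which it traces to Pisier's Gaussian concentration theorem \cite{MS}. The tail estimate is contained in those quoted results.

The Chernoff route is more direct. It was used for projectors by Dasgupta and Gupta \cite{DG}. Its general form, in the language of Dirichlet weighted sums, is given in Eq.~(2) of Ref.~\cite{Perrault}. In our notation it runs as follows.

(i) One represents $c$ as $\xi/\|\xi\|$, with $\xi$ a standard complex Gaussian vector.

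(ii) One passes to the eigenbasis of $H$, with eigenvalues $h_n$. There the $|\xi_n|^2$ are independent exponential variables, and $U$ becomes the event $\sum_n(h_n-\varepsilon)|\xi_n|^2>0$.

(iii) One applies the exponential Markov inequality, factorizes by independence, and evaluates the generating functions. This gives
\begin{equation}\label{chernoff}
\mu(U)\le\prod_{n=1}^N\big[1-\kappa(h_n-\varepsilon)\big]^{-1}
\end{equation}
for any $\kappa\ge0$ that makes all the brackets positive.

(iv) One chooses $\kappa$ and estimates the product. A Taylor bound on the logarithm gives some absolute constant. The best constant is reached by relating the product to a minimal relative entropy and applying a Pinsker-type inequality; see Lemma 2.4 of Ref.~\cite{Perrault} and Sec.~3 of Ref.~\cite{Belomestny}. The result is expressed through the spectrum, which must then be compared with $\Lip{f}$.

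\medskip
{\it Remarks.} (i) In the present proof the squeezing lemma takes the place of the first three stages. No product remains to be estimated, because the determinant is exactly one. What is left is a deterministic bound on the length of one vector, and in Step 4 this bound comes directly from the Lipschitz condition.

(ii) The two routes are related. Both yield instances of ${\rm Pr}(c^\dagger Mc\le1)\le1/\det M$ for positive definite $M$. The bound (\ref{chernoff}) corresponds to $M=1-\kappa(H-\varepsilon)$, and ours to $M=e^{-2sH}/r^2$.

(iii) The idea of enclosing a cone in a small ball comes from the cap estimate \cite{Ball,Tkocz}. To our knowledge, its combination with the squeeze $e^{-sH}$ is new.

\bigskip
\noindent{\bf S1 Calculation of the Lipschitz constant}

\medskip
Let $\lambda_+>\lambda_-$ be the extreme eigenvalues of $A$. For a unit vector $c$ put
\[
\sigma(c)=\|(A-f(c))c\|=\big(\|Ac\|^2-f(c)^2\big)^{1/2}.
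\]

\noindent Lemma 1.1. {\it For $A$ and $f$ as in the theorem,}
\begin{equation}\label{lip}
\Lip{f}=2\sup_c\sigma(c)=\lambda_+-\lambda_- .
\end{equation}

{\it Proof.} Let $e_\pm$ be unit eigenvectors for $\lambda_\pm$. At $c=(e_++e_-)/\sqrt2$ we have $2\sigma(c)=\lambda_+-\lambda_-$. For any $c$, the inequality (\ref{speed}) at $s=0$ reads $2\sigma(c)\le\Lip{f}$. Hence
\[
\lambda_+-\lambda_-\le2\sup_c\sigma(c)\le\Lip{f}.
\]
Conversely, $A'=A-\frac12(\lambda_++\lambda_-){\bf 1}$ has operator norm $\frac12(\lambda_+-\lambda_-)$. For unit vectors $c,c'$ we therefore have
\begin{align*}
|f(c)-f(c')|&=\big|{\rm Re}\,(c-c')^\dagger A'(c+c')\big|\\
&\le(\lambda_+-\lambda_-)\,\|c-c'\| .\qquad\Box
\end{align*}

For the energy density the lemma gives
\begin{equation}\label{lipI}
\Lip{I_x}=2\sup_c\Big(\sum_n\Big|\sum_{n'}c_{n'}^*E_{n'}^\dagger\cdot E_n\Big|^2-I_x^2\Big)^{1/2},
\end{equation}
with all fields taken at depth $x$.

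\medskip
{\it Remarks.} (i) Equation (5) of Ref.~\cite{FZT} is (\ref{lipI}) with the prefactor $\pi$ instead of $2$. That work locates the prefactor between $2$ and $\pi$, and adopts the upper value by convention. In that convention our Proposition gives $\delta=\pi^2/2$.

(ii) Throughout, the Lipschitz constant is a supremum. For a general matrix it cannot be replaced by a spherical average. For example, a rank-one projector with $N\ge2$ has $\sup\sigma=1/2$, whereas $\int\sigma^2d\mu\le\bar f=1/N$.

\bigskip
\noindent{\bf S2 Optimality of the constant}

\medskip
\noindent Lemma 2.1. {\it If (\ref{main}) holds with one constant $\delta$ for all $N$, $A$ and $\varepsilon$, then $\delta\le2$.}

\medskip
{\it Proof.} Let $N=2m$, and let $A$ be diagonal with $m$ entries $1$ followed by $m$ entries $-1$. Then $\bar f=0$, and $\Lip{f}=2$ by Lemma 1.1. Write $c=(a\cos\theta,\,b\sin\theta)$ with $a,b\in S^{2m-1}$ and $0\le\theta\le\pi/2$. The density of $\theta$ is proportional to $(\cos\theta\sin\theta)^{2m-1}$. Hence $f=\cos2\theta$ has the density $(1-u^2)^{m-1}/Z$ on $[-1,1]$, with normalization $Z\le2$. For $0<\varepsilon<\eta<1$ it follows that
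\[
(\eta-\varepsilon)(1-\eta^2)^{m-1}\le{\rm Pr}(|f|>\varepsilon)\le2e^{-\delta\varepsilon^2m/2}.
\]
Take $m$th roots, let $m\to\infty$, and then let $\eta\downarrow\varepsilon$. We find $\delta\le-2\varepsilon^{-2}\ln(1-\varepsilon^2)$, and the right-hand side tends to $2$ as $\varepsilon\to0$. $\Box$

\medskip
{\it Remark.} The optimality concerns a constant independent of $N$. At fixed $N$ small improvements exist. For projectors, Theorem 1 of Ref.~\cite{MA} allows $N+1$ in place of $N$ in the exponent, by a longer argument.

\end{document}
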